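# Deconstruction of quantum correlations with restricted access to the conditioning system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berta, Brandão, Majenz, and Wilde showed that the conditional quantum mutual information is the least rate of noise that makes a system locally recoverable from a conditioning system. Their protocols use a catalyst and act on the whole conditioning system. We remove the second requirement. Let $\rho_{ABEC}$ be any finite-dimensional state whose conditioning system $EC$ has an accessible part $E$ and an inaccessible part $C$. We prove that its catalytic deconstruction cost is $I(A;BC|E)-\sup I(U;C|E)$. The supremum runs over single-copy channels $AE\to UE$ that preserve the state of $BEC$ and give $I(U;B|EC)=0$. Below this rate, the fidelity of recovery is exponentially small up to a term controlled by the disturbance. When $E$ is trivial, we obtain the catalytic Markovianizing cost of every mixed state, with an exponential strong converse. The dimension of $U$ is finite but unrestricted. This is unavoidable: no algorithm approximates the cost to arbitrary accuracy, even for classical distributions.

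## I. Introduction

Landauer's principle assigns a physical price to forgetting [1]. Groisman, Popescu, and Winter used this idea to measure correlations: the least rate of local noise that turns many copies of $\rho_{AB}$ into a product state is the mutual information $I(A;B)$ [2].

Berta, Brandão, Majenz, and Wilde found the conditional version [3]. In *state deconstruction*, Alice applies noise to the systems $AE$ of $\rho_{ABE}$ and to a catalyst. Afterwards her system must be recoverable from $E$, and the state of $BE$ must be almost unchanged. Using quantum state redistribution [4], they proved that the optimal rate is the conditional quantum mutual information (CQMI) $I(A;B|E)$.

That theorem assumes that Alice can operate on the entire conditioning system, and it fails otherwise, even classically [3, Appendix B]. The opposite extreme, in which noise acts on $A$ alone, was studied by Wakakuwa, Soeda, and Murao under the name *Markovianization* [5, 6]. They determined its catalyst-free cost for pure states. To our knowledge, no formula was known for general mixed states, or for partial access to the conditioning system.

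Later work has gone in other directions. State redistribution now has one-shot bounds, a strong converse, and results on strong converse exponents [7–9], all of which bear on the case of full access. Berta and Majenz studied coordinated noise on all three systems, with a different target condition [10].

Here we split the conditioning system into a part $E$ in Alice's laboratory and a part $C$ outside it. Alice applies noise to $AE$ and a catalyst, and we ask that

1. her final system be *locally recoverable* from $EC$, and
2. the state of $BEC$ be *negligibly disturbed*.

Trivial $C$ gives the task of [3], and trivial $E$ gives Markovianization with a catalyst.

## II. Main result

Call a channel $\Lambda_{AE\to UE}$, with $U$ of any finite dimension, *admissible* if $\sigma=\Lambda(\rho_{ABEC})$ satisfies

$$\sigma_{BEC}=\rho_{BEC},\qquad I(U;B|EC)_\sigma=0. \tag{1}$$

Discarding $A$ is always admissible. Define

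$$K(\rho)\equiv\sup_{\Lambda\ \mathrm{admissible}} I(U;C|E)_\sigma,\qquad J(\rho)\equiv I(A;BC|E)_\rho-K(\rho). \tag{2}$$

Our main result is that **the catalytic deconstruction cost of every finite-dimensional state $\rho_{ABEC}$ equals $J(\rho)$** (Theorem 3). By the chain rule,

$$J(\rho)=I(A;B|EC)_\rho+\big[I(A;C|E)_\rho-K(\rho)\big]. \tag{3}$$

The first term is the cost with full access. The bracket, which is nonnegative by data processing, is the exact price of losing access to $C$. It vanishes for trivial $C$, which recovers the main theorem of [3].

The threshold is also sharp at large error. Write $F_{\rm r}$ for the fidelity of recovery and $F_{\rm d}$ for the fidelity with which the state of $BEC$ is preserved. At any fixed rate below $J(\rho)$, there is $\kappa>0$ such that all protocols on a sufficiently large number $n$ of copies obey

$$\sqrt{F_{\rm r}}\le 2\sqrt{1-F_{\rm d}}+2^{-\kappa n} \tag{4}$$

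(Theorem 4). For trivial $E$ we have $F_{\rm d}=1$, so this is an exponential strong converse.

Achievability is a short application of conditional erasure [3]. Our choice of auxiliary system in the converse follows a standard pattern in quantum source coding [11, 12]. The two main technical steps are the following.

- Small CQMI need not imply closeness to a Markov chain when dimensions grow [13], and our auxiliary system has unbounded dimension. Lemma 1 rounds approximate solutions of (1) to exact ones, uniformly in that dimension.
- Classical strong converses with Markov constraints can be proved by conditioning on success [14]. Lemma 3 is a quantum substitute for this change of measure.

The second step borrows two known devices. One is the grouping of Schmidt coefficients by size, as in [15]. The other is filtering by polynomials of small Schmidt rank, as in area-law proofs [16], which here plays the role of a blowing-up lemma [17].

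Section III collects background, and Section IV defines the task. Sections V and VI prove the converse and achievability, and Section VII proves (4). Section VIII treats special cases, and Section IX shows that the cost is uncomputable in general. Section X concludes.

## III. Background

### A. Basics of quantum information

All systems are finite-dimensional and logarithms are binary. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and $\arccos\sqrt F$ is a metric that contracts under channels. We write $\pi$ for a maximally mixed state and $h_2$ for the binary entropy. Identity maps are implicit.

Every positive semidefinite $Z_{ST}$ satisfies

$$Z_{ST}\le |T|\,Z_S\otimes I_T. \tag{5}$$

If $\frac12\|\rho_{ST}-\sigma_{ST}\|_1\le\varepsilon\le1$, then [18]

$$|H(T|S)_\rho-H(T|S)_\sigma|\le2\varepsilon\log|T|+(1+\varepsilon)h_2\!\left(\tfrac{\varepsilon}{1+\varepsilon}\right). \tag{6}$$

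We use two consequences of Uhlmann's theorem. Every extension of a state can be produced from a purification by a channel on the purifying system. Also, given $\sigma_{ST}$ and $\mu_T$, some extension of $\mu_T$ has fidelity $F(\sigma_T,\mu_T)$ with $\sigma_{ST}$.

### B. Conditional quantum mutual information

The CQMI is $I(U;B|D)=H(B|D)-H(B|UD)$. It is symmetric in $U$ and $B$ and lies between $0$ and $2\log|U|$. A state for which it vanishes is a *Markov chain*.

The universal recovery theorem [19] states that for every $\rho_{BD}$ there is a channel $\mathcal P_{D\to BD}$ such that every extension $\sigma_{UBD}$ of $\rho_{BD}$ satisfies

$$F\big(\sigma_{UBD},\mathcal P(\sigma_{UD})\big)\ge2^{-I(U;B|D)_\sigma}. \tag{7}$$

Together with data processing, this shows that an extension of $\rho_{BD}$ is a Markov chain if and only if it solves the linear equation $\sigma_{UBD}=\mathcal P(\sigma_{UD})$.

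### C. Conditional erasure

We use the following result [3, Section VII]. Let $\varphi_{WZD}$ be a state and let $\alpha>I(W;Z|D)_\varphi$. For large $n$, one can append a maximally mixed catalyst to $W^nD^n$, apply a unitary, and discard a system of dimension at most $2^{n\alpha/2}$. The resulting state is within trace distance $o(1)$ of $\pi\otimes\varphi_{ZD}^{\otimes n}$.

## IV. State deconstruction with restricted access

An $(n,M)$ *protocol* consists of a catalyst state $\theta_{A'}$ of any finite dimension and a unitary from $A^nE^nA'$ to $UE^nA_2$, with $|A_2|^2\le M$. Alice applies the unitary to $\rho_{ABEC}^{\otimes n}\otimes\theta_{A'}$ and discards $A_2$. For the resulting state $\omega_{UB^nE^nC^n}$, put

$$F_{\rm d}\equiv F(\omega_{B^nE^nC^n},\rho_{BEC}^{\otimes n}),\qquad F_{\rm r}\equiv\max_{\mathcal R}F\big(\omega,\mathcal R(\omega_{B^nE^nC^n})\big),$$

where $\mathcal R$ ranges over channels from $E^nC^n$ to $UE^nC^n$.

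**Definition 1 (Achievable rate).** A rate $\alpha$ is achievable if there is a sequence of $(n,M_n)$ protocols with $\limsup\frac1n\log M_n\le\alpha$, $F_{\rm d}\to1$, and $F_{\rm r}\to1$.

**Definition 2 (Deconstruction cost).** The cost $\mathcal D(\rho)$ is the infimum of the achievable rates.

**Remark 1.** This is the Landauer–Bennett model of [3]. One may instead apply a mixture of $M$ unitaries to $A^nE^nA'$. Each model simulates the other, up to appended maximally mixed systems and a constant factor in $M$ [3, Section IV C]. The simulations do not act on $B$ or $C$, so our results hold in both models.

For an admissible channel, (1) gives $I(U;BC|E)_\sigma=I(U;C|E)_\sigma$ and $H(BC|E)_\sigma=H(BC|E)_\rho$. Therefore

$$J(\rho)=\inf_{\Lambda\ \mathrm{admissible}}H(BC|UE)_\sigma-H(BC|AE)_\rho. \tag{8}$$

From now on, fix a purification $\psi_{ABECR}$ of $\rho$ and write $L\equiv ECBR$. Call a state $\mu_L$ *$\delta$-consistent* if

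$$\|\mu_{BCR}-\psi_{BCR}\|_1\le\delta,\qquad\|\mu_{BEC}-\psi_{BEC}\|_1\le\delta.$$

## V. Deconstruction cost is lower bounded by $J$

### A. Rounding to an admissible channel

**Lemma 1.** For every $\gamma>0$ there is $\delta>0$, depending only on $\psi$ and $\gamma$, with the following property. Let $U$ be any system, and let $\sigma_{UL}$ be a state such that $\sigma_L$ is $\delta$-consistent and

$$H(B|UEC)_\sigma\ge H(B|EC)_\rho-\delta.$$

Then some admissible channel $\Lambda_{AE\to UE}$ satisfies $\|\sigma-\Lambda(\psi)\|_1\le\gamma$.

**Proof.** Here $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $U$ and $\sigma$. Let $\mathcal F$ be the set of $0$-consistent states on $L$. It is compact and convex, and it contains $\psi_L$.

We first correct the marginal. By compactness of the state space of $L$, some $\mu\in\mathcal F$ has $\|\sigma_L-\mu\|_1=o(1)$. Uhlmann's theorem gives an extension $\sigma'_{UL}$ of $\mu$ with $\|\sigma'-\sigma\|_1=o(1)$. By (6), $I(U;B|EC)_{\sigma'}=o(1)$.

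Let $\mathcal P$ be the channel in (7) for $\rho_{BEC}$, with $D=EC$. Define a linear map on operators on $L$ by

$$\mathcal N(Z)\equiv\operatorname{Tr}_RZ-\mathcal P(\operatorname{Tr}_{BR}Z).$$

By (7), $\mathcal N$ vanishes on $\mathcal F$, and $\|\mathcal N(\sigma')\|_1=o(1)$.

Choose $\nu\in\mathcal F$ of maximal rank, with support $\mathcal S$ and smallest nonzero eigenvalue $\lambda$. By convexity, every element of $\mathcal F$ is supported on $\mathcal S$. Hence $\sigma'$ is supported on $\mathcal H_U\otimes\mathcal S$.

Restrict $\mathcal N$ to Hermitian operators on $\mathcal S$. Let $\mathcal N^+$ be a real-linear generalized inverse of this restriction, extended complex-linearly, so that $\mathcal N\mathcal N^+\mathcal N=\mathcal N$ on operators on $\mathcal S$. Set

$$\Delta_{UL}\equiv\mathcal N^+\mathcal N(\sigma').$$

This operator is Hermitian and supported on $\mathcal H_U\otimes\mathcal S$. It satisfies

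$$\mathcal N(\sigma'-\Delta)=0,\qquad \Delta_L=\mathcal N^+\mathcal N(\mu)=0,\qquad\|\Delta\|_1=o(1).$$

The last estimate is uniform in $U$ because the fixed map $\mathcal N^+$ has finite diamond norm.

It remains to restore positivity. Let $T_U\equiv(|L|/\lambda)\operatorname{Tr}_L|\Delta|$ and $t\equiv\operatorname{Tr}T=o(1)$. Applying (5) on $\mathcal H_U\otimes\mathcal S$ gives $\Delta\le|\Delta|\le T\otimes\nu$. Thus

$$\sigma''\equiv\frac{\sigma'-\Delta+T\otimes\nu}{1+t}$$

is a state within $o(1)$ of $\sigma$. Its marginal on $L$ is $(\mu+t\nu)/(1+t)\in\mathcal F$, and $\mathcal N(\sigma'')=0$. Therefore $\sigma''$ satisfies (1). Since $\sigma''_{BCR}=\psi_{BCR}$, it equals $\Lambda(\psi)$ for some channel $\Lambda_{AE\to UE}$. ∎

### B. Reduction to a single copy

The next lemma is stated for states that need not be outputs of a protocol, as Section VII requires.

**Lemma 2.** For every $\gamma>0$ there is $\delta>0$ such that the following holds for all $n$ and $U$. Let $\xi_{UL^n}$ be a state whose average marginal $\frac1n\sum_i\xi_{L_i}$ is $\delta$-consistent, and suppose that

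$$H(B^n|UE^nC^n)_\xi\ge n\,[H(B|EC)_\rho-\delta].$$

Then

$$H(B^nC^n|UE^n)_\xi\ge n\,[H(BC|AE)_\rho+J(\rho)-\gamma].$$

**Proof.** Put $U_i\equiv UE_{\ne i}B_{<i}C_{<i}$, and let $\bar U$ be the direct sum of the $U_i$. Define $\sigma_{\bar UL}\equiv\bigoplus_i\frac1n\xi_{U_iL_i}$. Its marginal on $L$ is $\delta$-consistent. The chain rule gives

$$nH(BC|\bar UE)_\sigma=\sum_iH(B_iC_i|UE^nB_{<i}C_{<i})_\xi=H(B^nC^n|UE^n)_\xi.$$

Strong subadditivity gives

$$nH(B|\bar UEC)_\sigma\ge\sum_iH(B_i|UE^nB_{<i}C^n)_\xi=H(B^n|UE^nC^n)_\xi.$$

By Lemma 1, $\sigma$ is as close as we wish to the output of an admissible channel once $\delta$ is small enough. The claim follows from (8) and from (6) with $T=BC$. ∎

**Theorem 1.** Every sequence of $(n,M_n)$ protocols with $F_{\rm d}\to1$ and $\frac1nI(U;B^n|E^nC^n)_\omega\to0$ satisfies $\liminf\frac1n\log M_n\ge J(\rho)$. In particular, $\mathcal D(\rho)\ge J(\rho)$.

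**Proof.** Run the protocol on $\psi^{\otimes n}$. The state of $B^nC^nR^n$ is unchanged, and the state of $B^nE^nC^n$ changes by $o(1)$ in trace distance. By (6) and the assumption on the CQMI,

$$H(B^n|UE^nC^n)_\omega\ge nH(B|EC)_\rho-o(n).$$

For any $\gamma>0$, Lemma 2 therefore applies for large $n$ and gives

$$\log M_n\ge I(A_2;B^nC^n|UE^n)=H(B^nC^n|UE^n)_\omega-nH(BC|AE)_\rho\ge n[J(\rho)-\gamma].$$

The equality holds because $UE^nA_2$ is a unitary image of $A^nE^nA'$ and the catalyst is uncorrelated with $\rho^{\otimes n}$.

For the last assertion, data processing shows that every recovered state $\mathcal R(\omega_{B^nE^nC^n})$ has $H(B^n|UE^nC^n)\ge H(B^n|E^nC^n)_\omega$. By (6), $F_{\rm r}\to1$ then forces the normalized CQMI of $\omega$ to vanish. ∎

## VI. From conditional erasure to state deconstruction

**Theorem 2.** Every rate $\alpha>J(\rho)$ is achievable. The output can be taken within vanishing trace distance of an exact Markov chain.

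**Proof.** By (8), some admissible $\Lambda$ has $H(BC|UE)_\sigma-H(BC|AE)_\rho<\alpha$. Let $V_{AE\to UEW}$ be an isometric extension of $\Lambda$, and let $\varphi=V\rho V^\dagger$. Alice implements $V^{\otimes n}$ unitarily, using pure ancillas from her catalyst. We have

$$I(W;BC|UE)_\varphi=H(BC|UE)_\sigma-H(BC|AE)_\rho<\alpha.$$

She can therefore conditionally erase $W^n$ at rate $\alpha$, taking $D=UE$ and $Z=BC$ in Section III C. This acts only on systems that she holds.

The output is within $o(1)$ of $\pi\otimes\sigma_{UBEC}^{\otimes n}$. By (1), that state has the required marginal and is a Markov chain, so it is exactly recoverable from $E^nC^n$. The triangle inequality gives $F_{\rm d},F_{\rm r}\to1$. ∎

Theorems 1 and 2 together give our main result.

**Theorem 3.** For every finite-dimensional state $\rho_{ABEC}$,

$$\mathcal D(\rho)=I(A;BC|E)_\rho-\sup_{\Lambda\ \mathrm{admissible}}I(U;C|E)_{\Lambda(\rho)}.$$

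The cost is the same if $F_{\rm r}\to1$ is weakened to vanishing normalized CQMI, or strengthened to vanishing trace distance from a Markov chain.

## VII. Exponential strong converse

Suppose that a protocol succeeds with a fidelity that is only slightly exponentially small. We will construct from it a state to which Lemma 2 applies.

### A. Schmidt ranks and min-entropies

For a vector $v$ and a subsystem $S$, let $v_S$ be the marginal of $|v\rangle\langle v|$. Write $r_S(v)$ for its rank and $\lambda_S(v)$ for its largest eigenvalue. Neither changes when $S$ is replaced by its complement. For a unit vector,

$$-\log\lambda_S(v)\le H(S)_v\le\log r_S(v). \tag{9}$$

Suppose that $G$ is a sum of $\Gamma$ tensor products of contractions across the cut $S$. Viewing $v$ as a matrix gives

$$r_S(Gv)\le\Gamma\, r_S(v),\qquad\lambda_S(Gv)\le\Gamma^2\lambda_S(v). \tag{10}$$

In particular, a projection on one side of the cut increases neither quantity.

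For a vector $\tau$, the statement $H_{\min}(T|S)_\tau\ge g$ means that $\tau_{ST}\le2^{-g}\sigma_S\otimes I_T$ for some $\sigma_S\ge0$ of trace at most one. It implies, for every vector $v$,

$$|\langle\tau|v\rangle|^2\le F(v_{ST},\tau_{ST})\le r_{ST}(v)\operatorname{Tr}[v_{ST}\tau_{ST}]\le2^{-g}\,r_{ST}(v)\,\lambda_S(v). \tag{11}$$

The middle inequality is Cauchy–Schwarz applied to the eigenvalues of $v_{ST}^{1/2}\tau_{ST}v_{ST}^{1/2}$.

### B. A quantum change of measure

Let $U$ and $W$ be arbitrary systems, and put $X\equiv UE^n$ and $Y\equiv R^nW$.

**Lemma 3.** Let $\omega$ and $\tau$ be vectors on $UL^nW$ of norm at most one, with

$$H_{\min}(B^nC^n|Y)_\omega\ge-h,\qquad H_{\min}(B^n|XC^n)_\tau\ge g. \tag{12}$$

Let $G$ be a contraction on $L^n$ that is a sum of $\Gamma$ tensor products of contractions on $E^n$, $C^n$, $B^n$, and $R^n$. Suppose that $|\langle\tau|G|\omega\rangle|\ge f\ge2^{-n}$.

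Then there is a vector $v$ with $\|v\|\le1$ and $\|Gv\|\ge f'\equiv f/(cn^4)$, where $c$ depends only on $|L|$, such that $\xi\equiv Gv/\|Gv\|$ satisfies

$$H(B^nC^n|X)_\xi\le h+\ell,\qquad H(B^n|XC^n)_\xi\ge g-\ell,$$

with $\ell\equiv2+6\log(\Gamma/f')$.

**Proof.** Put $d\equiv|L|^n$. All implied constants depend only on $|L|$.

*Step 1: removing the dependence on $|U|$ and $|W|$.* For $j,k\ge0$, let $P_j$ and $Q_k$ be the spectral projections of $\omega_U$ and $\omega_W$ for the intervals $(2^{-j-1},2^{-j}]$ and $(2^{-k-1},2^{-k}]$, respectively. Write

$$p_j=\|P_j\omega\|^2,\qquad\omega^{jk}=P_jQ_k\omega,\qquad\tau^{jk}=P_jQ_k\tau.$$

We have $\operatorname{rank}P_j\le2^{j+1}p_j$, and $r_W\le d\,r_U$ for every vector. Therefore

$$\|\omega^{jk}\|^2\le r_W(\omega^{jk})\lambda_W(\omega^{jk})\le2d\,2^{j-k}p_j.$$

The same bound holds with $U$ and $W$ exchanged. The mutually orthogonal terms with $|j-k|>N$ thus have total squared norm at most $4d\,2^{-N}$. For $N=\lceil\log d\rceil+2n+4$, this is at most $f^2/4$. Since $G$ commutes with $P_j$ and $Q_k$,

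$$\sum_{|j-k|\le N}|\langle\tau^{jk}|G|\omega^{jk}\rangle|\ge f/2.$$

Let $\sigma_Y$ and $\sigma'_{XC^n}$ witness (12), and set

$$t_{jk}\equiv p_j+\|\tau^{jk}\|^2+\operatorname{Tr}[Q_k\sigma]+\operatorname{Tr}[P_j\sigma'].$$

Over the same pairs, these numbers sum to at most $4(2N+1)$. Hence some pair with $t_{jk}>0$ satisfies

$$|\langle\tau^{jk}|G|\omega^{jk}\rangle|\ge\frac{f\,t_{jk}}{8(2N+1)}.$$

Replace $\omega$ and $\tau$ by $\omega^{jk}/\sqrt{t_{jk}}$ and $\tau^{jk}/\sqrt{t_{jk}}$. The new vectors have norm at most one. They still satisfy (12), with witnesses $Q_k\sigma Q_k/t_{jk}$ and $P_j\sigma'P_j/t_{jk}$. In addition,

$$|\langle\tau|G|\omega\rangle|\ge f/O(n),\qquad r_U(\omega)\lambda_U(\omega)\le2.$$

*Step 2: flattening three Schmidt spectra.* Consider the nested cuts

$$U\subset X\subset XC^n\subset XC^nB^n,$$

the last of which has complement $Y$. Suppose that a vector $v$ satisfies $\|v\|\le1$, $r_U(v)\lambda_U(v)\le2$, and $|\langle\tau|G|v\rangle|\ge a\ge2^{-O(n)}$. Let $S$ be one of the last three cuts.

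The operator $v_S$ has at most $d\,r_U(v)$ nonzero eigenvalues, each at most $d\lambda_U(v)$ by (5). Those below $a^2/(4d\,r_U(v))$ account for a component of $v$ of norm at most $a/2$. The others lie within a factor $8d^2/a^2$ of each other, so they occupy $O(n)$ dyadic intervals. The spectral projection $\Pi$ of one such interval therefore satisfies

$$|\langle\tau|G\,\Pi|v\rangle|\ge a/O(n),\qquad r_S(\Pi v)\lambda_S(\Pi v)\le2.$$

By the Schmidt decomposition, $\Pi v=\Pi'v$ for a projection $\Pi'$ on the complement of $S$. Since the cuts are nested, for each of them either $\Pi$ or $\Pi'$ acts on one side only. By (10), *this operation increases neither $r$ nor $\lambda$ at any of the four cuts.* It can therefore be repeated without undoing earlier steps.

Apply it to $\omega$ at the cut $X$, and then at the cut $Y$, and call the result $u$. As $u$ is obtained from $\omega$ by projections on $X$ and $Y$, we still have $H_{\min}(B^nC^n|Y)_u\ge-h$. Taking both vectors in (11) to be $u$ gives $\|u\|^4\le2^hr_X(u)\lambda_Y(u)$. Since $r\lambda\le2$ at both cuts,

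$$r_Y(u)\lambda_X(u)\le4\cdot2^h/\|u\|^4.$$

Now apply the operation at $XC^n$ and call the result $v$. We have lost four factors of $O(n)$ in total, so $|\langle\tau|G|v\rangle|\ge f'$ for a suitable $c$. In particular, $\|u\|\ge\|v\|\ge\|Gv\|\ge f'$. It follows that

$$r_Y(v)\lambda_X(v)\le4\cdot2^h/f'^4,\qquad r_S(v)\lambda_S(v)\le2\quad(S=XC^n,\,Y). \tag{13}$$

*Step 3: the entropies of $\xi$.* By (10), at each of these cuts,

$$r_S(\xi)\le\Gamma r_S(v),\qquad\lambda_S(\xi)\le\Gamma^2\lambda_S(v)/f'^2.$$

Purity of $\xi$, (9), and (13) give

$$H(B^nC^n|X)_\xi=H(Y)_\xi-H(X)_\xi\le\log[r_Y(\xi)\lambda_X(\xi)]\le h+\ell.$$

Since $\|Gv\|\le1$, we also have $|\langle\tau|\xi\rangle|\ge f'$. Then (11) gives $r_Y(\xi)\lambda_{XC^n}(\xi)\ge2^gf'^2$. At both of these cuts $r_S(\xi)\lambda_S(\xi)\le2\Gamma^3/f'^2$, and so

$$\lambda_Y(\xi)\,r_{XC^n}(\xi)\le\frac{(2\Gamma^3/f'^2)^2}{2^gf'^2}=2^{\ell-g}.$$

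By (9), $H(B^n|XC^n)_\xi=H(Y)_\xi-H(XC^n)_\xi\ge g-\ell$. ∎

### C. Bound on the fidelity of recovery

**Theorem 4.** For every finite-dimensional $\rho_{ABEC}$ and every $\alpha<J(\rho)$, there are $\kappa>0$ and $n_0$ such that every $(n,M)$ protocol with $n\ge n_0$ and $M\le2^{n\alpha}$ satisfies

$$\sqrt{F_{\rm r}}\le2\sqrt{1-F_{\rm d}}+2^{-\kappa n}.$$

In particular, if $E$ is trivial then $F_{\rm r}\le2^{-2\kappa n}$.

**Proof.** Put $\gamma=(J(\rho)-\alpha)/3$, and take $\delta\le\gamma$ as in Lemma 2. All constants below depend only on $\psi$ and $\alpha$.

*The filter.* Choose Hermitian operators $O_1,\dots,O_s$ of norm at most one and mean zero in $\psi$, each acting on $BCR$ or on $BEC$. Choose them so that, together with the identity, they span the operators on each of these two systems. There is then $b\in(0,1/4)$ such that any state on $L$ with $|\langle O_a\rangle|\le4b$ for all $a$ is $\delta$-consistent. Write $\bar O_a$ for the average of $O_a$ over the $n$ copies.

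Choose $\beta>0$ so small that

$$8s\beta\le b,\qquad6\,[h_2(4s\beta)+8s\beta\log|L|]\le\delta/4.$$

Set $m=\lfloor\beta n\rfloor$ and $\zeta=e^{-2mb^4}$, and define

$$q(x)\equiv\Pr\{\mathrm{Bin}(m,x^2)\le2b^2m\},\qquad x\in[-1,1].$$

This is a polynomial of degree at most $2m$ with values in $[0,1]$. By Hoeffding's inequality, $q(x)\ge1-\zeta$ for $|x|\le b$, and $q(x)\le\zeta$ for $|x|\ge2b$.

Let $G_1$ be the product, in any order, of the $q(\bar O_a)$ for the observables on $BCR$. Let $G_2$ be the corresponding product for $BEC$, and put

$$G\equiv G_2^\dagger G_2G_1.$$

This contraction is a sum of operators that each act on at most $4sm$ copies. Expand it in tensor products of Heisenberg–Weyl operators on the individual systems. Each coefficient has modulus at most one, and the number $\Gamma$ of terms is at most $2^{nh_2(4s\beta)}|L|^{8s\beta n}$. Hence $6\log\Gamma\le n\delta/4$.

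An operator on at most $4sm$ copies cannot connect eigenvalues of $\bar O_a$ that differ by more than $8sm/n\le b$. Write $G=G'q(\bar O_a)G''$ and apply this observation to $G'$. It gives

$$\big\|\mathbf 1\{|\bar O_a|>3b\}\,G\big\|\le\zeta\qquad\text{for every }a. \tag{14}$$

*The two vectors.* Purify the catalyst by $R'$. Let $\omega$ now denote the pure output vector on $UL^nW$, where $W$ consists of $A_2R'$ and a sufficiently large ancilla in a fixed pure state. Let $\mathcal R$ attain $F_{\rm r}$. By Uhlmann's theorem, $\mathcal R(\rho_{BEC}^{\otimes n})$ has a purification $\tau$ with

$$|\langle\tau|\omega\rangle|^2=F\big(\omega_{UB^nE^nC^n},\mathcal R(\rho_{BEC}^{\otimes n})\big).$$

We can obtain $\tau$ from $\psi^{\otimes n}$ by a dilation of $\mathcal R$ followed by an isometry on the purifying systems.

Let $\Pi_S$ be the entropy-typical projection of $\psi_S^{\otimes n}$ with tolerance $\delta/4$. The vectors

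$$\psi'=\Pi_R\Pi_{AE}\psi^{\otimes n},\qquad\psi''=\Pi_{EC}\Pi_{AR}\psi^{\otimes n}$$

are within $2^{-\Omega(n)}$ of $\psi^{\otimes n}$. They satisfy

$$\psi'_{B^nC^nR^n}\le2^{-n[H(AE)-\delta/4]}\,I\otimes\Pi_R,\qquad\psi''_{B^nE^nC^n}\le2^{-n[H(BEC)-\delta/4]}\,I\otimes\Pi_{EC}.$$

Define $\omega'$ and $\tau'$ as $\omega$ and $\tau$ were defined, using the same maps but starting from $\psi'$ and $\psi''$, respectively. Recall that $\operatorname{Tr}\Pi_S\le2^{n[H(S)+\delta/4]}$. Use (5) with $T=A_2$ for $\omega'$, and apply $\mathcal R$ to the second inequality for $\tau'$. This shows that $\omega'$ and $\tau'$ satisfy (12) with

$$h=\log M+n[H(BC|AE)_\rho+\delta/2],\qquad g=n[H(B|EC)_\rho-\delta/2].$$

*The filtered overlap is small.* Let $\kappa_1=\min\{1,\delta/48,\beta b^4\}$. Suppose that $|\langle\tau'|G|\omega'\rangle|\ge2^{-\kappa_1n}$, and let $\xi$ be given by Lemma 3 with $f=2^{-\kappa_1n}$. For large $n$ we have $\ell\le n\delta/2$, and (14) gives

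$$|\langle\xi|\bar O_a|\xi\rangle|\le3b+(\zeta/f')^2\le4b.$$

The average marginal of $\xi$ is therefore $\delta$-consistent, and $H(B^n|XC^n)_\xi\ge n[H(B|EC)_\rho-\delta]$. Lemmas 2 and 3 now give

$$n[H(BC|AE)_\rho+J(\rho)-\gamma]\le h+\ell\le n[H(BC|AE)_\rho+\alpha+\delta].$$

This contradicts $J(\rho)=\alpha+3\gamma$. Returning to the unprimed vectors, we conclude that

$$|\langle\tau|G|\omega\rangle|\le2^{-\Omega(n)}. \tag{15}$$

*Removing the filter.* Since $\omega_{B^nC^nR^n}=\psi_{BCR}^{\otimes n}$, Hoeffding's inequality shows that each factor of $G_1$ moves $\omega$ by at most $\zeta+\sqrt2e^{-nb^2/4}$. The factors are contractions, so $\|G_1\omega-\omega\|\le2^{-\Omega(n)}$.

Let $\chi$ be a purification of $\rho_{BEC}^{\otimes n}$ with $|\langle\chi|\omega\rangle|^2=F_{\rm d}$. In the same way, $\|G_2^\dagger G_2\chi-\chi\|\le2^{-\Omega(n)}$. The component of $\omega$ orthogonal to $\chi$ has norm $\sqrt{1-F_{\rm d}}$, and $0\le I-G_2^\dagger G_2\le I$. Hence

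$$\|G\omega-\omega\|\le\sqrt{1-F_{\rm d}}+2^{-\Omega(n)}.$$

With (15), this gives $|\langle\tau|\omega\rangle|\le\sqrt{1-F_{\rm d}}+2^{-\Omega(n)}$.

Finally, the triangle inequality for $\arccos\sqrt F$ and its monotonicity under $\mathcal R$ give

$$\arccos|\langle\tau|\omega\rangle|\le\arccos\sqrt{F_{\rm r}}+\arccos\sqrt{F_{\rm d}}.$$

It follows that $\sqrt{F_{\rm r}}\le|\langle\tau|\omega\rangle|+\sqrt{1-F_{\rm d}}$, which completes the proof. ∎

**Remark 2.** For arbitrary $E$, Theorem 4 shows that the cost remains $J(\rho)$ if we require only $F_{\rm d},F_{\rm r}\ge1-\varepsilon$ for a fixed $\varepsilon\in(0,1/5)$. The term involving $F_{\rm d}$ cannot be dropped. If $E$ is an uncorrelated pure system with $|E|=|A|$, then swapping $A$ and $E$ gives $F_{\rm r}=1$ without any noise.

## VIII. Special cases

### A. When the CQMI is achievable without access

**Corollary 1.** Let $E$ be trivial. Then $\mathcal D(\rho)=I(A;B|C)_\rho$ if and only if some channel $\mathcal T_{A\to A}$ satisfies $\mathcal T(\rho_{AC})=\rho_{AC}$ and $I(A;B|C)_{\mathcal T(\rho)}=0$.

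**Proof.** By (3), equality means that $K(\rho)=I(A;C)_\rho$. A channel $\mathcal T$ as in the statement is admissible and attains this value.

Conversely, take admissible channels $\Lambda_k$ with $I(U_k;C)\to I(A;C)_\rho$. If $W_k$ is the environment of $\Lambda_k$, then $I(W_k;C|U_k)\to0$. Recovering $W_k$ by (7) and inverting the dilation gives channels $\mathcal R_k$ from $U_k$ to $A$ with $\mathcal R_k\Lambda_k(\rho_{AC})\to\rho_{AC}$. Each $\mathcal R_k\Lambda_k$ is admissible by data processing. The channels on $A$ form a compact set, and any limit point is a suitable $\mathcal T$. ∎

### B. Pure states

Let $D=EC$, and write the Koashi–Imoto decomposition [20] of $\rho_{BD}$ on $D$ as

$$\rho_{BD}=\bigoplus_jp_j\,\rho^j_{BD_j}\otimes\mu^j_{D'_j}. \tag{16}$$

Every Markov extension of $\rho_{BD}$ arises by replacing each $\mu^j$ with an extension $\sigma^j_{UD'_j}$ ([21], see also [5, Theorem 7]). Let $\sigma^*$ be the extension in which $U$ holds the label $j$ and a purification of $\mu^j$.

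**Corollary 2.** Every state $\rho_{ABEC}$ satisfies

$$I(A;BC|E)_\rho-I(U;C|E)_{\sigma^*}\le\mathcal D(\rho)\le I(A;BC|E)_\rho.$$

The lower bound is an equality if $\rho_{ABEC}$ is pure. If in addition $E$ is trivial, then

$$\mathcal D(\rho)=2H(A)_\rho-\Big[H(\{p_j\})+2\sum_jp_jH(\mu^j)\Big]. \tag{17}$$

**Proof.** Every Markov extension is obtained from $\sigma^*$ by a channel on $U$, so $0\le K(\rho)\le I(U;C|E)_{\sigma^*}$. For pure $\rho$, Alice can produce $\sigma^*$ by a channel on $A$, so the upper bound on $K$ is attained. If also $E$ is trivial, then $I(A;BC)=2H(A)$, and $I(U;C)_{\sigma^*}$ is the bracket in (17). ∎

**Remark 3.** The catalyst-free cost in [5, Theorem 9] is (17), with the Koashi–Imoto decomposition of $\rho_{BA}$ on $A$ in place of that of $\rho_{BC}$ on $C$. The two values agree. Indeed, every decomposition of the form (16) yields a Markov extension, so the Koashi–Imoto decomposition maximizes the bracket. For a pure state, decompositions on $A$ and on $C$ correspond under purification, with the same $p_j$ and $H(\mu^j)$.

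Catalysts therefore do not lower the Markovianizing cost of a pure state. Theorem 1 also removes an assumption from [6, Theorem 11]. There $B^n$ is recovered from $C^n$ with error $\varepsilon_n$, and the converse requires $n\varepsilon_n\to0$. By (6) with $T=A^n$, the condition $\varepsilon_n\to0$ already makes the normalized CQMI vanish, and so it suffices.

### C. A classical example

In the example of [3, Appendix B], $A=B$ is uniform on $N$ values, $C$ is a random unordered pair containing that value, and $E$ is trivial. The CQMI is one bit.

An admissible channel must send the two members of every pair to the same state of $U$. Hence $K=0$ and $\mathcal D=\log N$ exactly, even with quantum operations, catalysts, and block coding.

## IX. Uncomputability of the deconstruction cost

One would like to bound $|U|$ in (2). Obstacles to such bounds are known for other quantum auxiliary systems [22], and there are uncomputability results for certain quantum capacities [23]. We show that no computable bound exists here.

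Let $A$ and $B$ be classical, and let $E$ be trivial. According to an independent fair coin, let $C$ equal either $(A,B)$ or an erasure symbol. Then $I(U;B|C)=\frac12I(U;B)$, so admissibility means that $U$ is independent of $B$. In that case

$$I(U;C)=\tfrac12[H(A|B)-H(A|BU)],\qquad I(A;BC)=I(A;B)+\tfrac12H(A|B).$$

Theorem 3 becomes

$$\mathcal D=I(A;B)+\tfrac12\Psi,\qquad\Psi\equiv\inf H(A|BU). \tag{18}$$

The infimum is over encodings $a\mapsto\sigma_U^a$ that are independent of $B$. This is a quantum version of the perfect privacy problem [24].

We use $\mathrm{MIP}^*=\mathrm{RE}$ in its synchronous form [25]. From a Turing machine one can compute a two-player game, with $k$ answers per question, that has the following properties.

- If the machine halts, there are projective measurements $\{P^x_i\}_i$ on a finite-dimensional space with $P^x_iP^y_j=0$ for every losing tuple $(x,y,i,j)$ whose question pair has positive probability.
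- If it does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.

**Theorem 5.** No algorithm, given a rational probability distribution $p_{ABC}$ and a rational $\eta>0$, computes its deconstruction cost with trivial $E$ to within $\eta$.

**Proof.** We encode the game in a hypergraph, as is customary in the study of contextuality [26]. Its vertices are $a_{x,i}$ and $a'_{y,j}$, together with a vertex $a_t$ for each losing tuple $t=(x,y,i,j)$. Its edges are

$$\{a_{x,i}\}_i,\qquad\{a'_{y,j}\}_j,\qquad\{a_{x,i},a'_{y,j},a_t\}.$$

Let $N$ be the number of edges. Let $\mathcal W$ be the rational polytope of nonnegative vertex weights that sum to one on every edge.

For $w\in\mathcal W$, let $B$ be a uniformly random edge, and draw $A$ from that edge according to $w$. Write $\Psi(w)$ for the infimum in (18). With $s_a=w_a\sigma^a$, independence of $U$ and $B$ says that the $s_a$ sum to the same state $s$ on every edge.

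*Suppose that the machine does not halt.* Consider an admissible encoding with $H(A|BU)=\epsilon$. Conditioned on any one edge, the entropy of $A$ given $U$ is at most $N\epsilon$. The optimal probability of guessing $A$ from $U$ is then at least $2^{-N\epsilon}\ge1-N\epsilon$. For every $y$ there is thus a measurement $\{T_j^y\}_j$ with

$$\sum_j\operatorname{Tr}[s_{a'_{y,j}}T^y_j]\ge1-N\epsilon.$$

Let the players share a purification of $s$. On question $x$, the first player measures so as to prepare the ensemble $\{s_{a_{x,i}}\}_i$ on the other side. On question $y$, the second player measures $T^y$. For a losing tuple, the third type of edge gives $s_{a_{x,i}}\le s-s_{a'_{y,j}}$. The probability of losing on $(x,y)$ is therefore at most

$$\sum_{i,j}\operatorname{Tr}[(s-s_{a'_{y,j}})T^y_j]\le kN\epsilon.$$

Hence $\Psi(w)\ge\epsilon_0\equiv1/(2kN)$ for every $w\in\mathcal W$.

*Suppose that the machine halts.* Assign the projections $P^x_i$, $P^y_j$, and $I-P^x_i-P^y_j$ to the three types of vertices. Dividing by the dimension gives operators $s_a$ with orthogonal supports within each edge. Their traces form a point $w^*\in\mathcal W$. For any $w'\in\mathcal W$ and integer $m\ge1$, the operators $(1-\frac1m)s_a\oplus\frac1mw'_a$ show that

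$$\Psi\big((1-\tfrac1m)w^*+\tfrac1mw'\big)\le\tfrac1m\log(k+2). \tag{19}$$

*The decision procedure.* Choose $m$ so that the right side of (19) is at most $\epsilon_0/2$. If $\mathcal W$ is empty, the machine does not halt. Otherwise compute its extreme points, say $v$ in number, and list their convex combinations whose coefficients are multiples of $1/(mv)$.

In the halting case, this finite list contains a point of the form in (19). To see this, express $w^*$ as a convex combination of the extreme points, multiply the coefficients by $1-1/m$, and round each up to a multiple of $1/(mv)$. Their sum is at most one, and the remainder can be added to any of them.

The minimum of $\Psi$ on the list is thus at most $\epsilon_0/2$ if the machine halts, and at least $\epsilon_0$ if it does not. By (18), an algorithm approximating $\mathcal D$ would decide the halting problem. ∎

For fixed $|U|$, the infimum in (18) can be approximated effectively, because it minimizes a computable continuous function over a compact set defined by rational polynomial inequalities. Consequently, no computable function of the distribution and the accuracy bounds the required dimension of $U$.

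## X. Discussion

We have determined the catalytic deconstruction cost of every finite-dimensional state, for every split of the conditioning system into an accessible and an inaccessible subsystem. It is optimal for Alice to extract from each copy a system that already forms a Markov chain with $EC$ and $B$, and to erase the rest conditionally. Without any access to the conditioning system, the fidelity of recovery decays exponentially at all lower rates.

Several questions remain. For mixed states without a catalyst, $J(\rho)$ is a lower bound on the cost, and we do not claim that it is always achievable. We have not determined the optimal exponent in Theorem 4 or, for nontrivial $E$, the exact trade-off between the two fidelities. Finally, Lemma 3 relies mainly on the relevant entropies belonging to nested cuts. It may therefore apply to other quantum coding problems with unbounded auxiliary systems.
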